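\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Part}[1]{\par\medskip\noindent\textbf{Part #1: }}
\newcommand{\Step}[1]{\par\smallskip\noindent\textit{\underline{Step #1}.} }

\title{Sharp Contraction Estimates for\\ Real-Time Sequential Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time sequential convex programming (RTSCP) is known to contract if its convex subproblem is strongly regular and the neglected curvature is small. We replace the smallness assumption by a necessary and sufficient condition, and we determine the best contraction factor over all norms. We also prove a contraction estimate without strong regularity or unique multipliers, and find the exact local rate of sequential convex programming without strict complementarity. An example shows that tracking can fail although the local rate is zero at every parameter value.
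\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and motivation}\label{se:intro}

We study the family of problems
\begin{equation}
\min_{x}\ f(x)+(C\xi)^Tx\quad\text{s.t.}\quad g(x)+M\xi=0,
\tag*{$\mathrm{P}(\xi)$}
\end{equation}
in which $f:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex, $g:\R^n\to\R^m$ is smooth, $C$ and $M$ are matrices, and $\xi$ ranges over a set $\Gamma\subseteq\R^l$. Tran Dinh, Savorgnan and Diehl \cite{TSD} treat the case where $C=0$ and $f$ is a linear function plus the indicator of a convex set.

In model predictive control a new value of $\xi$ arrives at every sample, and there is often time for only one iteration of an optimization method \cite{RTI}. The RTSCP method of \cite{TSD} spends this iteration on one convex program, obtained by linearizing $g$. The main theorem of \cite{TSD} bounds the new tracking error by a fraction of the old one plus a multiple of the parameter change. It has two substantial hypotheses. The subproblem must be strongly regular in the sense of Robinson \cite{Rob}, with a constant $\gamma$. In addition, the Frobenius norm $\kappa$ of the neglected Hessian must satisfy $\gamma\kappa<1$.

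The estimate was extended to inexact Jacobians and Hessian approximations in \cite{TSD2}, again under strong regularity and a smallness condition. Strong regularity also underlies the tracking results in \cite{ZA,DKRV}. For nonlinear programs with nonunique multipliers, Kungurtsev and J\"aschke \cite{KJ} give a different path-following method, which uses second derivatives and several subproblems per step.

More is known when the parameter is fixed and RTSCP reduces to sequential convex programming (SCP). Diehl, Messerer and Baumg\"artner \cite{DM,MBD} identify the exact local rate by a two-sided matrix inequality; see also \cite[Theorem 3]{FKBD}. Their analysis of constrained problems uses linear independence and strict complementarity, so the active set is locally constant. Nurkanovi\'c \cite[Theorem 3.1]{Nur} proves linear convergence of sequential quadratic programming without strict complementarity, under a sufficient condition of the form $\gamma\kappa<1/3$. We know of no exact result that allows the active set to change, although such changes are routine in control.

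\medskip
\noindent\textbf{Contribution.}
We prove three results.
\begin{enumerate}
\item Theorem \ref{th:main} gives a contraction estimate with an explicit factor $\omega_*$ and constants that do not depend on the iteration. It requires neither strong regularity nor a unique multiplier. In the strongly regular case $\omega_*\le\gamma\kappa$. If, in that case, all perturbations of the linear cost and the right-hand side are admitted, no norm gives a factor below $\omega_*$.
\item Theorem \ref{th:iff} keeps the strong regularity hypothesis of \cite{TSD} and replaces $\gamma\kappa<1$ by a condition that is necessary and sufficient for contraction along a given solution branch. It applies to every $f$, $C$, $M$ and $\Gamma$.
\item Theorem \ref{th:scp} gives the exact local rate of SCP without strict complementarity or strong regularity. The rate is the maximum of a bilinear form. The natural extension of the matrix inequality in \cite{MBD} turns out to be neither necessary nor sufficient.
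\end{enumerate}
All results are local and, unlike \cite{TSD2}, assume exact Jacobians.

Section \ref{se:method} recalls the method. Section \ref{se:estimates} contains the estimates and their proofs. Section \ref{se:examples} gives examples that can be solved by hand.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The RTSCP method}\label{se:method}

Fix a symmetric matrix $H\succeq0$. Let $T(x,\xi)$ be the solution set of the convex problem
\begin{equation}
\left\{\begin{array}{cl}
\displaystyle\min_y & f(y)+(C\xi)^Ty+\tfrac12(y-x)^TH(y-x)\\
\text{s.t.} & g(x)+g'(x)(y-x)+M\xi=0.
\end{array}\right.
\tag*{$\mathrm{P}_{\mathrm{cvx}}(x;\xi)$}
\end{equation}
\begin{itemize}
\item[] \textbf{Initialization.} Take $\xi_0\in\Gamma$ and an approximate solution $x^0$ of $\mathrm{P}(\xi_0)$.
\item[] \textbf{Iteration.} For $k=0,1,\dots$, receive $\xi_{k+1}\in\Gamma$ and compute any $x^{k+1}\in T(x^k,\xi_{k+1})$.
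\end{itemize}

\begin{remark}
The method of \cite{TSD} is the case $H=0$, which all three theorems cover. The term with $H$ comes from \cite{TSD2}. It can represent a Hessian approximation or a proximal regularization.
\end{remark}

\begin{remark}
Multipliers are not passed from one iteration to the next, so we state the estimates for $x^k$. Remark \ref{re:dual} gives the primal-dual form.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{RTSCP contraction estimates}\label{se:estimates}

A pair $z=(y,\lambda)$ is a KKT point of $\mathrm{P}_{\mathrm{cvx}}(x;\xi)$ if
\begin{equation}\label{eq:kkt}
s:=-C\xi-H(y-x)-g'(x)^T\lambda\in\partial f(y),\qquad g(x)+g'(x)(y-x)+M\xi=0.
\end{equation}
If \eqref{eq:kkt} holds with $y=x$, then $(x,\lambda)$ is a KKT point of $\mathrm{P}(\xi)$ and $x$ is called stationary.

We work near one stationary point. After translating $x$ and $\xi$, and absorbing the resulting affine terms into $f$ and $g$, we may take it to be $x=0$ at $\xi=0\in\Gamma$, with $f(0)=0$ and $g(0)=0$. We write $\norm{\cdot}$ for the Euclidean and spectral norms and $\mathbb{B}$ for the Euclidean unit ball. Put
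\[
A:=g'(0),\quad \Lambda:=\{\lambda:-A^T\lambda\in\partial f(0)\},\quad
G_\lambda:=\sum_{i=1}^m\lambda_i\nabla^2g_i(0)-H,\quad W:=\begin{bmatrix}C\\M\end{bmatrix},
\]
and $f_H(y):=f(y)+\frac12y^THy$. If $\Lambda=\{\bar\lambda\}$, we write $G:=G_{\bar\lambda}$.

For $H=0$, the hypotheses of \cite{TSD} at this point are the following.
\begin{itemize}
\item[] \textbf{(A1)} The set $\Lambda$ is nonempty.
\item[] \textbf{(A2)} The map $g$ is of class $C^2$.
\item[] \textbf{(A3)} Let $L(y,\lambda):=(\partial f_H(y)+A^T\lambda,\ Ay)$. For some $\bar\lambda\in\Lambda$ and some neighborhood $\mathcal N$ of $\bar z:=(0,\bar\lambda)$, the map $\psi(\delta):=L^{-1}(\delta)\cap\mathcal N$ is single-valued and $\gamma$-Lipschitz near $\delta=0$.
\item[] \textbf{(A4)} $\gamma\norm{G_{\bar\lambda}}_F<1$.
\end{itemize}
We assume (A1) and (A2) throughout, and we never assume (A4). Under (A3), $\psi_x$ denotes the first component of $\psi$, and $\mathcal P$ denotes the set of upper left $n\times n$ blocks of all limits of Jacobians $\psi'(\delta_j)$ with $\delta_j\to0$. This set is compact, and it is nonempty by Rademacher's theorem. We show below that its elements are symmetric positive semidefinite.

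The number $\gamma$ does not distinguish between directions, so we use a directional measure of curvature instead. For $w\in\ker A$ let
\begin{equation}\label{eq:q}
q(w):=w^THw+\inf\ \liminf_{j\to\infty}\ t_j^{-2}(s_j-s_j')^T(y_j-y_j').
\end{equation}
The infimum is over all sequences such that $t_j\to0^+$, $y_j\to0$, $y_j'\to0$, $(y_j-y_j')/t_j\to w$, $s_j\in\partial f(y_j)$, $s_j'\in\partial f(y_j')$, and the distances of $s_j$ and $s_j'$ to $-A^T\Lambda$ tend to zero. We set $q(w):=+\infty$ if there are no such sequences or if $Aw\ne0$. The function $q$ is nonnegative, even and homogeneous of degree two. A diagonal argument shows that it is lower semicontinuous. Our substitute for (A3) is:
\begin{itemize}
\item[] \textbf{(B)} The set $\Lambda$ is bounded, and $q(w)>0$ for all $w\neq0$.
\end{itemize}
Boundedness of $\Lambda$ is the dual form of Robinson's constraint qualification. The condition on $q$ is automatic if $H$ is positive definite on $\ker A$. Under (B) the set $K:=\{w:q(w)\le1\}$ is compact, and we define
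\begin{equation}\label{eq:ab}
\begin{gathered}
a:=\max_{u\in\conv K,\ v\in K,\ \lambda\in\Lambda}\ -u^TG_\lambda v,\qquad
b:=\max_{u\in\conv K,\ \lambda,\lambda'\in\Lambda}\ \tfrac12u^T(G_{\lambda'}-G_\lambda)u,\\
\omega_*:=\tfrac12\bigl(a+\sqrt{a^2+4b}\bigr).
\end{gathered}
\end{equation}
Thus $\omega_*<1$ exactly when $a+b<1$. If the multiplier is unique, then $b=0$ and $\omega_*=\max\{-u^TGv:u,v\in K\}$.

\begin{theorem}[Contraction theorem]\label{th:main}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that (B) holds, let $\omega>\omega_*$, and put $\alpha=1/2$. There are a norm $|\cdot|$ on $\R^n$, a constant $c$, and neighborhoods $U$ and $\Xi$ of the origins with the following property. For $x\in U$ and $\xi,\xi'\in\Xi$, the set $T(x,\xi)$ is nonempty, and
\begin{equation}\label{eq:step}
|y-x'|\le\omega|x-x'|+c\norm{W(\xi-\xi')}^{\alpha}
\end{equation}
for every $y\in T(x,\xi)$ and every stationary point $x'\in U$ of $\mathrm{P}(\xi')$.
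\item[(b)] If moreover $\omega<1$, then $U$ and $\Xi$ can be chosen so that $\mathrm{P}(\xi)$ has exactly one stationary point $\bar x(\xi)$ in $U$ for each $\xi\in\Xi$. Every RTSCP sequence with $x^0\in U$ and all $\xi_k\in\Xi$ stays in $U$ and satisfies
\begin{equation}\label{eq:track}
|x^{k+1}-\bar x(\xi_{k+1})|\le\omega\,|x^k-\bar x(\xi_k)|+\frac{c\,\omega}{1-\omega}\norm{W(\xi_{k+1}-\xi_k)}^{\alpha},\qquad k\ge0.
\end{equation}
\item[(c)] Suppose that (A3) holds. Then $\Lambda=\{\bar\lambda\}$, (B) holds, (a) and (b) are valid with $\alpha=1$, and
\begin{equation}\label{eq:formula}
\omega_*=\max_{P,P'\in\mathcal P}\norm{P^{1/2}G\,P'^{1/2}}\le\gamma\norm{G}.
\end{equation}
If in addition $W$ is surjective, then \eqref{eq:step} fails for every $\omega<\omega_*$, whatever the norm and the neighborhoods, even when it is restricted to $\xi=\xi'$.
\end{itemize}
\end{theorem}

\begin{proof}
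Parts 1, 2 and 3 prove (a), (b) and (c), respectively. Let $Z$ be the solution set of \eqref{eq:kkt} for $(x,\xi)=(0,0)$. It is convex, being the KKT set of a convex problem.

\Part{1}We first show that the subproblems are solvable, and then estimate one step.

\Step{1.1}\textit{Under (B), $Z=\{0\}\times\Lambda$.}
Let $(y,\lambda)\in Z$ and $\lambda_0\in\Lambda$, and put $\lambda_t:=(1-t)\lambda_0+t\lambda$. Then $Ay=0$. By convexity of $Z$, we have $-tHy-A^T\lambda_t\in\partial f(ty)$ for $t\in[0,1]$. Using the points $ty$ and $0$ in \eqref{eq:q} gives $q(y)=0$. Hence $y=0$, and then $\lambda\in\Lambda$.

\Step{1.2}\textit{Assume only that $Z=\{0\}\times\Lambda$ is compact, and let $\varepsilon>0$. For all small $(x,\xi)$, system \eqref{eq:kkt} has solutions, and all of them lie within distance $\varepsilon$ of $Z$.}

The solutions are the zeros of the maximal monotone operator
\[
\mathcal A_{x,\xi}(y,\lambda):=\bigl(\partial f(y)+C\xi+H(y-x)+g'(x)^T\lambda,\ -g(x)-g'(x)(y-x)-M\xi\bigr).
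\]
The set $\Sigma:=\{z:\dist(z,Z)=\varepsilon\}$ is compact and $\mathcal A_{0,0}$ has a closed graph. So there is $\beta>0$ with $\dist(0,\mathcal A_{0,0}(z))\ge3\beta$ on $\Sigma$. Fix $z_0\in Z$. The operator $\mathcal A:=\mathcal A_{x,\xi}$ differs from $\mathcal A_{0,0}$ by an affine map that tends to zero with $(x,\xi)$. For small $(x,\xi)$ we therefore have $\dist(0,\mathcal A(z))\ge2\beta$ on $\Sigma$ and $\dist(0,\mathcal A(z_0))\le\beta$.

Consider the continuous curve $z(\theta):=(I+\theta\mathcal A)^{-1}(z_0)$, $\theta>0$. The vector $(z_0-z(\theta))/\theta$ lies in $\mathcal A(z(\theta))$, and by monotonicity its norm is at most $\beta$. So the curve starts at $z_0$ and never meets $\Sigma$. It is thus bounded, and its cluster points as $\theta\to\infty$ are zeros of $\mathcal A$ within distance $\varepsilon$ of $Z$. The zero set of $\mathcal A$ is convex and misses $\Sigma$, which proves the claim.

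A multiplier of a convex problem is a multiplier for each of its solutions. Hence, for small $(x,\xi)$, every $y\in T(x,\xi)$ satisfies \eqref{eq:kkt} with some $\lambda$.

\Step{1.3}\textit{Choice of the norm.}
Let $K_\varepsilon:=\conv K+\varepsilon\mathbb B$. Define $a_\varepsilon$ and $b_\varepsilon$ as in \eqref{eq:ab}, with $u\in K_\varepsilon$ in place of $u\in\conv K$. These numbers are nonnegative and tend to $a$ and $b$ as $\varepsilon\to0$. Since $\omega>\omega_*$, we can fix $\varepsilon>0$ with
\begin{equation}\label{eq:eps}
a_\varepsilon/\omega+b_\varepsilon/\omega^2<1.
\end{equation}
Let $|\cdot|$ be the norm whose unit ball is $K_\varepsilon$.

\Step{1.4}\textit{Proof of \eqref{eq:step}.}
Suppose that no choice of $c$, $U$ and $\Xi$ works. Then there are $x_j,x_j',\xi_j,\xi_j'\to0$ and $y_j\in T(x_j,\xi_j)$, with $x_j'$ stationary for $\mathrm P(\xi_j')$, such that
\[
t_j:=|y_j-x_j'|>\omega|x_j-x_j'|+j\norm{W(\xi_j-\xi_j')}^{1/2}.
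\]
In particular $W(\xi_j-\xi_j')=o(t_j^2)$. Let $\lambda_j,s_j$ and $\lambda_j',s_j'$ be the multipliers and subgradients that \eqref{eq:kkt} associates with $y_j$ and $x_j'$. By Step 1.2 we have $t_j\to0$ and, along a subsequence,
\[
\lambda_j\to\lambda\in\Lambda,\qquad\lambda_j'\to\lambda'\in\Lambda,\qquad
\frac{y_j-x_j'}{t_j}\to w,\qquad\frac{x_j-x_j'}{t_j}\to u,
\]
where $|w|=1$ and $\omega u\in K_\varepsilon$. Subtracting the two equality constraints gives
\begin{equation}\label{eq:feas}
\begin{aligned}
g'(x_j)(y_j-x_j')&=g(x_j')-g(x_j)-g'(x_j)(x_j'-x_j)-M(\xi_j-\xi_j')\\
&=\tfrac12t_j^2\,g''(0)[u,u]+o(t_j^2).
\end{aligned}
\end{equation}
Hence $Aw=0$. Subtracting the two subgradients gives
\[
s_j-s_j'=-C(\xi_j-\xi_j')-H(y_j-x_j)-\bigl(g'(x_j)-g'(x_j')\bigr)^T\lambda_j'-g'(x_j)^T(\lambda_j-\lambda_j').
\]
Take the inner product with $(y_j-x_j')/t_j^2$ and use \eqref{eq:feas} in the last term. The limit is
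\[
-w^TH(w-u)-u^T(G_{\lambda'}+H)w+\tfrac12u^T(G_{\lambda'}-G_\lambda)u.
\]
These sequences are admissible in \eqref{eq:q}, so
\[
q(w)\le-u^TG_{\lambda'}w+\tfrac12u^T(G_{\lambda'}-G_\lambda)u.
\]
Thus $r:=q(w)^{1/2}$ is finite, and it is positive by (B). Since $w/r\in K\subseteq K_\varepsilon$ and $|w|=1$, we have $r\ge1$. By \eqref{eq:eps},
\[
r^2\le a_\varepsilon r/\omega+b_\varepsilon/\omega^2<r^2,
\]
which is a contradiction.

\Part{2}Shrink $U$ to a closed ball $\{|x|\le\rho\}$, and shrink $\Xi$ so that $c\norm{W\xi}^\alpha\le(1-\omega)\rho$ on $\Xi$. By \eqref{eq:step} with $x'=0$ and $\xi'=0$, the map $T(\cdot,\xi)$ sends $U$ into $U$. Its values are nonempty and convex. Its graph is closed, because the multipliers are bounded by Step 1.2 and \eqref{eq:kkt} is preserved under limits. Kakutani's theorem gives a fixed point $\bar x(\xi)\in U$, which is stationary by Step 1.2.

Taking $y=x=\bar x(\xi)$ in \eqref{eq:step} shows that
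\[
|\bar x(\xi)-x'|\le\frac{c}{1-\omega}\norm{W(\xi-\xi')}^\alpha
\]
for every stationary point $x'\in U$ of $\mathrm P(\xi')$. With $\xi'=\xi$ this gives uniqueness. Finally, \eqref{eq:step} with $\xi=\xi'=\xi_{k+1}$ gives $|x^{k+1}-\bar x(\xi_{k+1})|\le\omega|x^k-\bar x(\xi_{k+1})|$. The triangle inequality and the last display now yield \eqref{eq:track}.

\Part{3}Assume (A3). The convex set $Z=L^{-1}(0)$ has the isolated point $\bar z$. So $Z=\{\bar z\}$, $\Lambda=\{\bar\lambda\}$, and Step 1.2 applies. Denote the maximum in \eqref{eq:formula} by $\hat\omega$.

\Step{3.1}\textit{A first-order model of $T$.}
System \eqref{eq:kkt} is equivalent to $\Delta(x,z)-W\xi\in L(z)$, where
\[
\Delta(x,z):=\bigl(Hx-(g'(x)-A)^T\lambda,\ \ g'(x)x-g(x)-(g'(x)-A)y\bigr).
\]
The map $\Delta$ is $C^1$ and vanishes at $(0,\bar z)$. At that point its derivative in $z$ is zero and its derivative in $x$ is $u\mapsto(-Gu,0)$. Let $z$ and $z'$ solve \eqref{eq:kkt} for small data $(x,\xi)$ and $(x',\xi')$. By Step 1.2, $z=\psi(\delta)$ with $\delta:=\Delta(x,z)-W\xi$, and likewise $z'=\psi(\delta')$. For any $\varepsilon>0$ and sufficiently small data,
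\[
\norm{\delta-\delta'+(G(x-x'),0)+W(\xi-\xi')}\le\varepsilon(\norm{x-x'}+\norm{z-z'}).
\]
Since $\norm{z-z'}\le\gamma\norm{\delta-\delta'}$, there is a constant $\ell$ such that
\begin{equation}\label{eq:lip}
\norm{z-z'}\le\ell\,(\norm{x-x'}+\norm{W(\xi-\xi')}).
\end{equation}
In particular $T$ is single-valued near the origin. Now let $\xi'=\xi$ and let $x'$ be stationary for $\mathrm P(\xi)$. The last two displays show that, for every $\varepsilon>0$,
\begin{equation}\label{eq:model}
\norm{T(x,\xi)-\psi_x\bigl(\delta'-(G(x-x'),0)\bigr)}\le\varepsilon\norm{x-x'}
\quad\text{if $x,x',\xi$ are small enough.}
\end{equation}

\Step{3.2}\textit{The map $\psi$ is a gradient.}
For small $\delta=(\delta_1,\delta_2)$ let
\[
V(\delta):=\max\{\delta_1^Ty-f_H(y):Ay=\delta_2\}.
\]
The pair $(y,\lambda)=\psi(\delta)$ is a KKT point of this problem. Let $(\tilde y,\tilde\lambda)=\psi(\tilde\delta)$. The subgradient inequality for $\delta_1-A^T\lambda\in\partial f_H(y)$ gives
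\[
V(\tilde\delta)-V(\delta)\le(\tilde\delta_1-\delta_1)^T\tilde y+(\tilde\delta_2-\delta_2)^T\lambda.
\]
Exchanging $\delta$ and $\tilde\delta$ and using the continuity of $\psi$, we obtain $\nabla V=\psi$. Since $V$ is convex in $\delta_1$, each $P\in\mathcal P$ is symmetric and satisfies $0\preceq P\preceq\gamma I$. Hence $\hat\omega\le\gamma\norm G$.

\Step{3.3}\textit{Condition (B) holds, and $\omega_*\le\hat\omega$.}
Fix $p\in\R^n$ and put $\chi(p):=\max_{P\in\mathcal P}p^TPp$. Take $w\in\ker A$ and sequences as in \eqref{eq:q}, and set
\[
\delta^j:=(s_j'+Hy_j'+A^T\bar\lambda,\ Ay_j'),\qquad\eta^j:=(t_jp,\ A(y_j-y_j')).
\]
Then $\delta^j\to0$, $\psi(\delta^j)=(y_j',\bar\lambda)$ for large $j$, and $\eta^j=t_j(p,0)+o(t_j)$. The point $y_j$ is feasible in the problem that defines $V(\delta^j+\eta^j)$. Therefore
\begin{multline*}
f_H(y_j)-f_H(y_j')-(s_j'+Hy_j')^T(y_j-y_j')\\
\ge t_jp^T(y_j-y_j')-\bigl[V(\delta^j+\eta^j)-V(\delta^j)-\psi(\delta^j)^T\eta^j\bigr].
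\end{multline*}
The bracket equals $\int_0^1(\psi(\delta^j+\tau\eta^j)-\psi(\delta^j))^T\eta^j\,d\tau$. By the mean value theorem for Lipschitz maps \cite[Section 2.6]{Cla}, the difference in the integrand is $\tau J\eta^j$, with $J$ in the convex hull of the generalized Jacobians along the segment. The generalized Jacobian is upper semicontinuous, so the bracket is at most $\frac12t_j^2\chi(p)+o(t_j^2)$.

Write the same inequality with primed and unprimed points exchanged and with $-p$ in place of $p$. Adding the two and passing to the limit gives
\[
q(w)\ge2p^Tw-\chi(p)\qquad\text{for all }p\in\R^n.
\]
The choice $p=w/\gamma$ yields $q(w)\ge\norm w^2/\gamma$, so (B) holds. For $w\in K$, optimizing over multiples of $p$ yields $p^Tw\le\chi(p)^{1/2}$. The right-hand side is the support function of the compact set $\bigcup_{P\in\mathcal P}P^{1/2}\mathbb B$. Hence $K$ lies in the convex hull of this set, and $\omega_*=a\le\hat\omega$.

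Part 1 now applies. Estimate \eqref{eq:step} for $\xi=\xi'$, combined with \eqref{eq:lip}, gives \eqref{eq:step} with $\alpha=1$. Part 2 then gives (b) with $\alpha=1$.

\Step{3.4}\textit{The lower bound.}
Let $W$ be surjective, and suppose that \eqref{eq:step} holds for $\xi=\xi'$ with some norm $|\cdot|$ and some $\omega$. Let $\delta'$ be a small point at which $\psi$ is differentiable, and put $z'=(x',\lambda'):=\psi(\delta')$. Using a fixed right inverse of $W$, choose $\xi$ with $W\xi=\Delta(x',z')-\delta'$. Then $\xi$ is small and $x'$ is stationary for $\mathrm P(\xi)$.

Apply \eqref{eq:step} and \eqref{eq:model} to $x=x'+tu$ and divide by $t$. Letting first $t\to0^+$ and then $\delta'\to0$, we get $|PGu|\le\omega|u|$ for all $u$ and all $P\in\mathcal P$. So the spectral radius of $PGP'G$ is at most $\omega^2$ for all $P,P'\in\mathcal P$. This matrix has the same eigenvalues as $P^{1/2}GP'GP^{1/2}$, whose spectral radius is $\norm{P^{1/2}GP'^{1/2}}^2$. Hence $\omega\ge\hat\omega\ge\omega_*$.

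Neither $\omega_*$ nor $\hat\omega$ depends on $W$. We may therefore apply this conclusion to the family with $W=I$ and to any $\omega>\omega_*$. It gives $\omega_*\ge\hat\omega$, which completes the proof of \eqref{eq:formula}.
\end{proof}

The proof also identifies \eqref{eq:formula} as the joint spectral radius, in the sense of Rota and Strang \cite{RS}, of the matrices $PG$. We do not claim that $\omega_*$ is optimal when (A3) fails. The exponent $\alpha=1/2$, familiar from perturbation analysis \cite{BS}, cannot be raised under (B) alone; see Section \ref{se:examples}.

\begin{remark}\label{re:dual}
Under (A3), inequality \eqref{eq:lip} bounds the multiplier error at step $k+1$ by $\ell\norm{x^k-\bar x(\xi_{k+1})}$. So an estimate of the form \eqref{eq:track}, with $\alpha=1$ and any $\omega\in(\omega_*,1)$, holds for $(x^k,\lambda^k)$ in the norm $|x|+\varepsilon\norm\lambda$ with $\varepsilon$ small. By \eqref{eq:formula}, assumption (A4) implies $\omega_*<1$.
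\end{remark}

\begin{remark}\label{re:poly}
Let $f$ be a convex $C^2$ function $f_1$ plus the indicator of a polyhedron $X$, and let $\Lambda=\{\bar\lambda\}$. Put $\bar n:=-\nabla f_1(0)-A^T\bar\lambda$, and let $\mathcal C$ be the cone of tangent directions to $X$ at $0$ that are orthogonal to $\bar n$. Near $0$, normals close to $\bar n$ occur only at points of $\mathcal C$, and $\bar n$ is normal at all such points. Hence $q(w)=w^TBw$ on $\ker A\cap(\mathcal C-\mathcal C)$, with $B:=\nabla^2f_1(0)+H$, and $q=+\infty$ elsewhere. Under (B), $\omega_*$ is then the least $\omega\ge0$ with $-\omega B\preceq G\preceq\omega B$ on this subspace. With strict complementarity and independent active constraints, this is the matrix inequality of \cite{MBD}.
\end{remark}

When the multiplier is unique, the function $Q(w):=q(w)+w^TGw$ does not depend on $H$. In the setting of Remark \ref{re:poly}, positivity of $Q$ is the usual strong second-order sufficient condition. The next result shows that no bound on the curvature of $g$ is needed if $H$ may be chosen.

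\begin{corollary}\label{co:H}
Let $\Lambda=\{\bar\lambda\}$. Some $H\succeq0$ gives both (B) and $\omega_*<1$ if and only if $Q(w)>0$ for all $w\ne0$. In that case every $H\succeq0$ with $H\succeq\sum_i\bar\lambda_i\nabla^2g_i(0)$ does so.
\end{corollary}

\begin{proof}
If (B) holds and $\omega_*<1$, then $Q\ge(1-\omega_*)q$, which is positive away from $0$. Conversely, let $Q$ be positive away from $0$ and let $G\preceq0$. Then $q(w)>-w^TGw\ge0$ for $w\ne0$, so (B) holds. For nonzero $u,v\in K$ we have $-2u^TGv\le-u^TGu-v^TGv<2$. Compactness of $K$ gives $\omega_*<1$.
\end{proof}

For a particular $W$ and $\Gamma$, tracking may succeed although $\omega_*\ge1$. We now determine exactly when it does. Assume (A3), and let $\bar x(\xi)$, $\xi\in\Gamma$, be the branch of stationary points to be tracked. We require only that $\bar x(0)=0$ and that $\bar x$ is continuous at $0$. For small $\xi$ the multiplier $\bar\lambda(\xi)$ is unique by \eqref{eq:lip}. Put $\bar s(\xi):=-C\xi-g'(\bar x(\xi))^T\bar\lambda(\xi)$ and
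\[
\varphi_\xi(w):=\begin{cases}
f(\bar x(\xi)+w)-f(\bar x(\xi))-\bar s(\xi)^Tw+\frac12w^THw&\text{if }Aw=0,\\
+\infty&\text{otherwise.}
\end{cases}
\]
This function is convex, nonnegative and zero at $0$. We couple two copies of it:
\[
F_\xi(u,v):=\varphi_\xi(u)+\varphi_\xi(v)+u^TGv,\qquad
\partial F_\xi(u,v)=(\partial\varphi_\xi(u)+Gv)\times(\partial\varphi_\xi(v)+Gu).
\]
The exact replacement for (A4) is as follows.
\begin{itemize}
\item[] \textbf{(D)} There is $\mu>0$ such that, for all $(u,v,\xi)$ near the origin with $\xi\in\Gamma$,
\[
F_\xi(u,v)\ge0\qquad\text{and}\qquad\dist(0,\partial F_\xi(u,v))\ge\mu\norm u.
\]
\end{itemize}
By symmetry the second inequality also holds with $\norm v$. So (D) says that the origin is a local minimizer of $F_\xi$ with an error bound that is uniform in $\xi$. Other critical points of $F_\xi$ are orbits of period at most two of the model iteration in \eqref{eq:model}.

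\begin{theorem}[Necessary and sufficient condition]\label{th:iff}
Under (A3), condition (D) is equivalent to the following property. There are $\omega\in(0,1)$, constants $c,r>0$, and a function $e$ with
\[
\norm{x-\bar x(\xi)}\le e(x,\xi)\le c\norm{x-\bar x(\xi)},
\]
such that RTSCP is well defined and satisfies
\begin{equation}\label{eq:lyap}
e(x^{k+1},\xi_{k+1})\le\omega\,e(x^k,\xi_k)+c\norm{W(\xi_{k+1}-\xi_k)},\qquad k\ge0,
\end{equation}
whenever $\norm{x^0}\le r$ and all $\xi_k\in\Gamma$ have norm at most $r$.
\end{theorem}

\begin{proof}
Part 1 reduces \eqref{eq:lyap} to a stability property of a model iteration. Part 2 uses the fact that this model is alternating minimization of $F_\xi$. Throughout, $\xi\in\Gamma$ is small, and constants and neighborhoods do not depend on $\xi$.

\Part{1}Let $\delta_\xi:=(\bar s(\xi)+H\bar x(\xi)+A^T\bar\lambda(\xi),\ A\bar x(\xi))$. This is the vector $\delta'$ of Step 3.1 above for $x'=\bar x(\xi)$, and it tends to zero with $\xi$. Define
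\[
R_\xi(p):=\psi_x(\delta_\xi+(p,0))-\bar x(\xi),\quad
S_\xi(u):=R_\xi(-Gu),\quad
\tilde T_\xi(u):=T(\bar x(\xi)+u,\xi)-\bar x(\xi).
\]
Call a family of maps $\Phi_\xi$ \emph{stable} if there is $N\ge1$ such that its $N$-th iterate satisfies $\norm{\Phi_\xi^N(u)}\le\frac12\norm u$ for all small $u$ and $\xi$.

\Step{1.1}\textit{The family $\tilde T_\xi$ is stable if and only if $S_\xi$ is.}
Both families fix $0$ and are uniformly Lipschitz. By \eqref{eq:model} and induction, for each fixed $N$ we have $\norm{\tilde T_\xi^{2N}(u)-S_\xi^{2N}(u)}\le\frac14\norm u$ for small $u$ and $\xi$. So if one family is stable with $N$, the other is stable with $2N$.

\Step{1.2}\textit{Property \eqref{eq:lyap} holds if and only if $\tilde T_\xi$ is stable.}
For constant parameters, \eqref{eq:lyap} gives $\norm{\tilde T_\xi^k(u)}\le c\,\omega^k\norm u$, which implies stability. Conversely, let $\tilde T_\xi$ be stable with $N$. Write $T_\xi:=T(\cdot,\xi)$, put $\omega:=2^{-1/N}$, and define for small $(x,\xi)$
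\[
e(x,\xi):=\sum_{i=0}^{N-1}\omega^{-i}\norm{T_\xi^i(x)-\bar x(\xi)}.
\]
Elsewhere put $e(x,\xi):=\norm{x-\bar x(\xi)}$. The two-sided bound on $e$ follows from \eqref{eq:lip}. Stability gives $e(T_\xi(x),\xi)\le\omega\,e(x,\xi)$ for small $(x,\xi)$.

By \eqref{eq:lip}, $\norm{T_\xi^i(x)-T_{\xi'}^i(x)}\le c_1\norm{W(\xi-\xi')}$ for $i\le N$. Taking $i=N$ and $x=\bar x(\xi')$, we find
\[
\norm{\bar x(\xi')-\bar x(\xi)}\le c_1\norm{W(\xi-\xi')}+\tfrac12\norm{\bar x(\xi')-\bar x(\xi)}.
\]
These two bounds give $e(x,\xi')\le e(x,\xi)+c_2\norm{W(\xi-\xi')}$. Hence \eqref{eq:lyap} holds as long as $x^k$ is small. By induction it gives
\[
e(x^k,\xi_k)\le e(x^0,\xi_0)+2cr\norm W/(1-\omega).
\]
The right-hand side tends to zero with $r$. So for small $r$ the iterates never leave the region in which these estimates are valid.

\Part{2}It remains to show that (D) holds if and only if $S_\xi$ is stable. We drop the subscript $\xi$. Combining a decrease estimate with an error bound, as in Step 2.2, is the technique of Luo and Tseng \cite{LT}.

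\Step{2.1}\textit{Decrease of $F$.}
By the definition of $\psi$, for small $p$ the point $R(p)$ minimizes $\varphi(w)-p^Tw$. It is the only minimizer, because the minimizers form a convex set, share a multiplier, and are locally unique by (A3). Thus the conjugate $\varphi^*$ has the $\gamma$-Lipschitz gradient $R$ near $0$. For small $w$ and $p$, put $\pi:=(w-R(p))/\gamma$. Fenchel's inequality gives
\[
\varphi(w)-p^Tw\ge\pi^Tw-\varphi^*(p+\pi)\ge-\varphi^*(p)+\frac1{2\gamma}\norm{w-R(p)}^2.
\]
Let $u_k:=S^k(u_0)$ and $F_k:=F(u_k,u_{k+1})$. The point $u_{k+1}$ minimizes $F(u_k,\cdot)$, and $F$ is symmetric. The last inequality, with $p=-Gu_{k+1}$ and $w=u_k$, therefore gives
\begin{equation}\label{eq:decr}
F_k\ge F_{k+1}+\frac1{2\gamma}\norm{u_{k+2}-u_k}^2
\end{equation}
as long as the iterates are small.

\Step{2.2}\textit{Condition (D) implies stability.}
Fix $N\ge2$, and take $u_0$ so small that \eqref{eq:decr} and (D) apply to $u_0,\dots,u_{N+1}$. Since $-Gu_k\in\partial\varphi(u_{k+1})$, we have
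\[
(G(u_{k+2}-u_k),\,0)\in\partial F(u_{k+1},u_{k+2}).
\]
By (D) and \eqref{eq:decr}, $\mu^2\norm{u_{k+1}}^2\le2\gamma\norm G^2(F_k-F_{k+1})$ for $1\le k\le N-1$. Moreover $F_N\ge0$, and the minimizing properties of $u_2$ and $u_1$ give
\[
F_1\le F(u_1,0)=\varphi(u_1)\le-u_0^TGu_1\le\gamma\norm G^2\norm{u_0}^2.
\]
Summing, we obtain
\[
\sum_{k=0}^N\norm{u_k}^2\le\beta\norm{u_0}^2,\qquad
\beta:=1+\gamma^2\norm G^2+2\gamma^2\norm G^4/\mu^2.
\]
The same argument started at $u_j$ gives $\norm{u_N}^2\le\beta\norm{u_j}^2$ for each $j\le N$. Summing over $j$ yields $(N+1)\norm{u_N}^2\le\beta^2\norm{u_0}^2$. Since $\beta$ does not depend on $N$, the choice $N\ge4\beta^2$ proves stability.

\Step{2.3}\textit{Stability implies (D).}
For small $u_0=u$, the iterates stay small and tend to zero. By \eqref{eq:decr} and $\varphi\ge0$,
\[
F(u,v)\ge F_0\ge F_k\ge u_k^TGu_{k+1}\to0.
\]
So $F\ge0$ near the origin.

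Next, let $u,v$ be small and let $(p,p')\in\partial F(u,v)$. We shall take $\mu\le1$, so we may assume $\norm{(p,p')}\le\norm u$. Then $u=R(p-Gv)$ and $v=R(p'-Gu)$. Hence $\norm{u-S(v)}\le\gamma\norm p$ and $\norm{v-S(u)}\le\gamma\norm{p'}$, and so $\norm{u-S^2(u)}\le c_3\norm{(p,p')}$. With $N$ as in the definition of stability,
\[
\tfrac34\norm u\le\norm{u-S^{2N}(u)}\le\sum_{i=0}^{N-1}\norm{S^{2i}(u)-S^{2i}(S^2(u))}\le c_4\norm{(p,p')}.
\]
This is the second inequality in (D).
\end{proof}

We finally turn to $\Gamma=\{0\}$, where the method is full-step SCP. Here we can find the exact rate without (A3). The function $\varphi_0$ equals $f_H$ on $\ker A$ and $+\infty$ elsewhere, a description that does not involve (A3). We assume:
\begin{itemize}
\item[] \textbf{(E)} $\Lambda=\{\bar\lambda\}$, and as $t\to0^+$ the functions $w\mapsto2\varphi_0(tw)/t^2$ epi-converge to a function $q_0$ with $q_0(w)>0$ for all $w\neq0$.
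\end{itemize}
Epi-convergence means that, for all $w$ and $t_j\to0^+$, we have $\liminf2\varphi_0(t_jw_j)/t_j^2\ge q_0(w)$ whenever $w_j\to w$, and that the quotients converge to $q_0(w)$ for some $w_j\to w$. The limit $q_0$ is the second subderivative of $\varphi_0$ \cite[Chapter 13]{RW}. It exists whenever $f$ is semialgebraic, because the distance from a point to the epigraph of the quotient is then a semialgebraic function of $t$ and has a limit. This covers second-order cone and semidefinite constraints.

The function $q_0$ is closed, convex and positively homogeneous of degree two. So $K_0:=\{w:q_0(w)\le1\}$ is compact and convex and contains $0$, but it need not be symmetric. Put
\begin{equation}\label{eq:omega0}
\omega_0:=\max\{-u^TGv:\ u,v\in K_0\}.
\end{equation}

\begin{theorem}[Exact rate of SCP]\label{th:scp}
Suppose that (E) holds. Then $T(x,0)$ is nonempty for small $x$, and the following statements hold.
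\begin{itemize}
\item[(a)] For each $\omega>\omega_0$ there is a finite sublinear function $\nu$, positive away from $0$, such that $\nu(y)\le\omega\,\nu(x)$ for all small $x$ and all $y\in T(x,0)$.
\item[(b)] There is $u\ne0$ such that any SCP iterates started at $x^0=tu$ satisfy
\[
\liminf_{t\to0^+}\ \norm{x^k}/\norm{x^0}\ge\omega_0^k\qquad\text{for every }k\ge1.
\]
\end{itemize}
Consequently, a bound $\norm{x^k}\le c\,\omega^k\norm{x^0}$ with some $\omega<1$ holds for all small $x^0$ if and only if $\omega_0<1$. In that case the infimum of such $\omega$ is $\omega_0$.
\end{theorem}

\begin{proof}
Part 1 identifies the limit of the rescaled iteration. Part 2 treats this limit as a nonlinear power method for \eqref{eq:omega0}, in the manner of Boyd \cite{Boyd}.

By convexity and (E), the origin is the only minimizer of $\varphi_0$. So $Z=\{(0,\bar\lambda)\}$, and Step 1.2 in the proof of Theorem \ref{th:main} applies.

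\Part{1}Let $t_j\to0^+$ and $y_j\in T(x_j,0)$, and suppose that $x_j/t_j\to u$ and $y_j/t_j\to w$. We claim that
\begin{equation}\label{eq:limit}
w\ \text{ minimizes }\ v\mapsto\tfrac12q_0(v)+u^TGv.
\end{equation}
Put $\mathcal L(y):=f_H(y)+\bar\lambda^TAy$. This function is convex and nonnegative, and it agrees with $\varphi_0$ on $\ker A$. The multipliers $\lambda_j$ of $y_j$ tend to $\bar\lambda$, and the linearized constraint gives $Ay_j=O(t_j^2)$.

\Step{1.1}Let $q_0(v)<\infty$, and choose $v_j\to v$ in $\ker A$ with $\varphi_0(t_jv_j)/t_j^2\to\frac12q_0(v)$. By \eqref{eq:kkt}, the set $\partial\mathcal L(y_j)$ contains
\[
Hx_j-(g'(x_j)-A)^T\lambda_j-A^T(\lambda_j-\bar\lambda)=-t_jGu-A^T(\lambda_j-\bar\lambda)+o(t_j).
\]
Since $(\lambda_j-\bar\lambda)^TA(y_j-t_jv_j)=o(t_j^2)$, the subgradient inequality gives
\[
\limsup_j\ \mathcal L(y_j)/t_j^2\le\tfrac12q_0(v)+u^TG(v-w).
\]

\Step{1.2}Consider the convex function $\vartheta(d):=\min\{\mathcal L(y):Ay=d,\ \norm y\le1\}$, which has $\vartheta(0)=0$. A vector $\pi$ belongs to $\partial\vartheta(0)$ exactly when $\bar\lambda-\pi\in\Lambda$. So $\partial\vartheta(0)=\{0\}$. A convex function with a unique subgradient at a point is differentiable there \cite[Theorem 25.1]{Roc}. Hence $\vartheta(d)=o(\norm d)$.

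Put $\theta_j:=t_j^{3/2}$. Since $Ay_j/\theta_j=O(t_j^{1/2})$, for large $j$ there are $\hat y_j\in\mathbb B$ with $A\hat y_j=-Ay_j/\theta_j$ and $\mathcal L(\hat y_j)=o(t_j^{1/2})$. The points $\tilde y_j:=(y_j+\theta_j\hat y_j)/(1+\theta_j)$ lie in $\ker A$ and satisfy $\tilde y_j/t_j\to w$. By convexity, $\varphi_0(\tilde y_j)\le\mathcal L(y_j)+o(t_j^2)$. Therefore $\frac12q_0(w)\le\liminf_j\mathcal L(y_j)/t_j^2$. Together with Step 1.1 this proves \eqref{eq:limit}.

\Part{2}Let $\sigma(u):=\max_{v\in K_0}(-u^TGv)$. If $q_0(v)$ is finite, then
\[
\tfrac12q_0(v)+u^TGv\ge\tfrac12q_0(v)-\sigma(u)\,q_0(v)^{1/2}\ge-\tfrac12\sigma(u)^2.
\]
The lower bound is attained at $\sigma(u)$ times a maximizer in the definition of $\sigma(u)$. So every $w$ as in \eqref{eq:limit} gives equality in both places, and hence
\begin{equation}\label{eq:power}
w\in\sigma(u)K_0,\qquad-u^TGw=\sigma(u)^2.
\end{equation}

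\Step{2.1}\textit{Proof of (a).}
Let $\rho:=\max_{v\in K_0}\norm v$, choose $\varepsilon>0$ with $\omega_0+\varepsilon\rho<\omega$, and put $\nu:=\sigma+\varepsilon\norm\cdot$. If the claim fails, there are $x_j\to0$ and $y_j\in T(x_j,0)$ with $t_j:=\nu(y_j)>\omega\nu(x_j)$. Then $t_j\to0$. Along a subsequence, $x_j/t_j\to u$ and $y_j/t_j\to w$, with $\nu(u)\le1/\omega$ and $\nu(w)=1$. But \eqref{eq:power} gives $\nu(w)\le(\omega_0+\varepsilon\rho)\sigma(u)<1$, a contradiction.

\Step{2.2}\textit{Proof of (b).}
We may assume $\omega_0>0$. The set $K_1:=\{u\in K_0:\sigma(u)=\omega_0\}$ is nonempty and compact, and it does not contain $0$. If $u\in K_1$, then \eqref{eq:power} gives $w=\omega_0v$ with $v\in K_0$ and $-u^TGv=\omega_0$. Since $G$ is symmetric, $v\in K_1$.

Now take $u\in K_1$ of least Euclidean norm, and let $x^0=tu$. For fixed $k$, part (a) shows that $x^k/t$ is bounded as $t\to0^+$. By Part 1 and induction on $k$, all its cluster points lie in $\omega_0^kK_1$. Their norms are therefore at least $\omega_0^k\norm u$.
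\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples: active-set changes and degenerate constraints}\label{se:examples}

Given $d\in\R^2$ and a symmetric $2\times2$ matrix $E$, consider the problem in $x=(y,\zeta,\tau)\in\R^2\times\R\times\R$,
\begin{equation}\label{eq:ex}
\min\ \tfrac12\norm{y-\zeta d}^2+\tau\quad\text{s.t.}\quad\tfrac12y^TEy-\tau=0,\quad\zeta-\xi=0,\quad y\ge0.
\end{equation}
We include the constraint $y\ge0$ in $f$. Here $C=0$, and a slack variable for the cost puts \eqref{eq:ex} in the form used in \cite{TSD}. With $H=0$, the RTSCP iteration is
\[
y^{k+1}=(\xi_{k+1}d-Ey^k)_+,
\]
where $(\cdot)_+$ is the componentwise positive part. The inverse of $L$ is a composition of affine maps and this positive part, so (A3) holds. The matrix $G$ acts as $E$ on the $y$ variables, and Remark \ref{re:poly} gives $\omega_*=\norm E$ at the origin.

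\medskip
\noindent\textbf{Local rates do not determine tracking.}
Let
\[
E=\begin{bmatrix}0&2\\2&4\end{bmatrix},\qquad d=(1,1)^T\quad\text{or}\quad d=(1,0)^T.
\]
Eliminating $\zeta$ and $\tau$ leaves a quadratic program with Hessian $I+E\succ0$. For both choices of $d$ its solution is $\bar y(\xi)=(\xi_+,0)^T$.

The SCP rate \eqref{eq:omega0} is zero at every $\xi$. Indeed, for $\xi\le0$ the critical directions are nonnegative vectors and $E$ has nonnegative entries. For $\xi>0$ they lie on the first axis, and $E_{11}=0$. The two choices of $d$ also share the value $\omega_*=2+2\sqrt2$ at $\xi=0$, so both violate (A4). Nevertheless they behave differently.
\begin{itemize}
\item For $d=(1,0)^T$ and any starting point we have $y^1\ge0$, so the second component of $y^k$ vanishes for $k\ge2$. Hence $x^k=\bar x(\xi_k)$ for all $k\ge3$ and every parameter sequence. The family $\tilde T_\xi$ is stable, so (D) and \eqref{eq:lyap} hold.
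\item For $d=(1,1)^T$, start at the exact solution $y^0=0$ and let $\xi_k=kh$ with $h>0$. Since $Ed\ge2d$, induction gives $y^k=\xi_kd$ for odd $k$ and $y^k=0$ for even $k$. Hence
\[
\norm{y^k-\bar y(\xi_k)}=\xi_k\qquad\text{for all }k.
\]
The error at a given parameter value does not decrease when the sampling is refined. Condition (D) fails because, for $\xi>0$, the function $F_\xi$ has the critical point with $y$ components $u=(-\xi,0)^T$ and $v=(0,\xi)^T$.
\end{itemize}
In the second case, the choice $H=2I$ on the $y$ variables gives $\omega_*=\norm{E-2I}/3=2\sqrt2/3<1$. Theorem \ref{th:main} then guarantees tracking through the change of the active set.

\medskip
\noindent\textbf{Two vectors are needed in \eqref{eq:omega0}.}
One might try to extend the rate of \cite{MBD} by using $\max\{|u^TGu|:u\in K_0\}$. For \eqref{eq:ex} at $\xi=0$, the set $K_0$ is the nonnegative part of the unit disc in the $y$ variables. In the previous example this quantity is at least $4$, although $\omega_0=0$. Now let
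\[
E=\begin{bmatrix}3/4&-3/2\\-3/2&3/4\end{bmatrix}.
\]
The same quantity equals $3/4$, and again $I+E\succ0$. But SCP maps $(t,0)$ to $(0,3t/2)$ and then to $(9t/4,0)$ for every $t>0$. It diverges at the rate $\omega_0=3/2$.

\medskip
\noindent\textbf{Problems that are not strongly regular.}
Let $f(x)=\frac12x_1^2+\frac14|x_2|$, $g(x)=\frac12x_1^2-x_2$ and $H=0$. Then $\Lambda=[-\frac14,\frac14]$, so (A3) fails. We have $q(w)=w_1^2$ on $\ker A$ and $a=b=\frac14$. Theorem \ref{th:main} applies, for any $C$ and $M$, with $\omega_*=(1+\sqrt{17})/8<0.65$.

Finally, let $\beta>1$ and $f(x)=\frac12\norm x^2+(|x_1|^\beta+|x_2|^\beta)^{1/\beta}-x_1$, with the constraint $x_2-\xi=0$, $C=0$ and $H=I$. Then $\Lambda=\{0\}$, $q(w)\ge2\norm w^2$ and $G=-I$, so $\omega_*\le\frac12$. For $\xi>0$, the first components of $\bar x(\xi)$ and $T(0,\xi)$ are the positive solutions $t$ of
\[
i\,t=1-\bigl(1+(\xi/t)^\beta\bigr)^{1/\beta-1}
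\]
with $i=1$ and $i=2$, respectively. As $\xi\to0^+$ we have $t\to0$, hence $\xi/t\to0$ and $i\,t^{\beta+1}\sim(1-1/\beta)\xi^\beta$. One RTSCP step from the exact solution at $\xi_0=0$ therefore has an error of exact order $\xi_1^{\beta/(\beta+1)}$. Since $\beta$ can be arbitrarily close to $1$, no exponent $\alpha>1/2$ is valid in \eqref{eq:track} for all problems satisfying (B) and $\omega_*<1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
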